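# The Number of Passes Needed to Reach Statistical Accuracy in Convex Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mokhtari and Ribeiro argued that empirical risk minimization (ERM) should be cheaper than minimizing an arbitrary finite sum, because the empirical risks of subsets of the data are uniformly close to the expected risk. They proved a logarithmic saving for smooth, well-conditioned losses. We determine what their statistical hypothesis is worth without smoothness or conditioning. Consider convex losses in dimension $p$ whose empirical risk on $n$ samples has expected uniform error at most $\gamma/n^\alpha$, with $\alpha\in[1/2,1]$. For $N\ge p^{15}$ samples we prove that, up to logarithmic factors, $p^{\alpha/(1+\alpha)}$ passes of first-order queries are necessary and sufficient to reach statistical accuracy. At the standard rate $1/\sqrt n$ this is $p^{1/3}$ passes, whereas arbitrary finite sums need $\sqrt p$. If the deviation of a single loss from the expected risk is bounded almost surely by $\gamma$, then $\tilde O(N+pN^\alpha)$ queries suffice for all $N$ and $p$. In that case nearly linear cost is possible exactly when $p\lesssim N^{1-\alpha}$, up to logarithmic factors.

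## 1 Introduction

In finite sum minimization (FSM) the objective is the average of $N$ convex functions of $p$ variables, and a first-order method pays for each component that it evaluates. We call $N$ evaluations a *pass*. For smooth components with condition number at most $N$, variance-reduced methods need only logarithmically many passes [2, 18]. For nonsmooth components, subgradient methods have a cost that is polynomial in the ratio of the Lipschitz constant to the accuracy. Cutting-plane methods depend on this ratio only logarithmically, but they make $\tilde O(p)$ passes [16, 20].

In empirical risk minimization the components are independent draws from one distribution. Mokhtari and Ribeiro [15] summarize this structure by a sequence $V_n=\gamma/n^\alpha$ that bounds the expected uniform distance between the empirical risk of $n$ samples and the expected risk. The sequence plays two roles. Its last term $V_N$ is the accuracy worth reaching, and its earlier terms say that subsets of the data are good proxies for the whole. Their Ada SVRG method reaches accuracy $V_N$ in a constant number of passes, provided that the losses are smooth and the condition number of each subproblem is at most a small multiple of its sample size. In that regime FSM is itself solvable in logarithmically many passes, so the statistical structure has little left to save.

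The goal of this paper is to find out how much the structure saves when conditioning gives no help. We give a method that, for any sequence $V_n$ and large enough $N$, reaches accuracy about $V_{kN/p}/k$ in $\tilde O(k)$ passes. We then prove that the resulting cost of statistical accuracy is optimal for every $\alpha$. The table lists the number of passes, up to logarithmic factors.

| Hypothesis | Sufficient | Necessary |
|---|---|---|
| $V_n=\gamma/n^\alpha$ | $p^{\alpha/(1+\alpha)}$, for $N\ge p^{15}$ | $p^{\alpha/(1+\alpha)}$ |
| In addition, each loss is within $\gamma$ of the expected risk | $1+p/N^{1-\alpha}$ | $1+\sqrt{p/N^{1-\alpha}}$ |

The lower bounds hold for $N\ge p\log^4N$. The hard instance for $\alpha=1$ is in particular a finite sum that needs $\sqrt p$ passes. Hence ERM is polynomially easier than FSM for every $\alpha<1$.

**Related work.** Growing sample sizes were combined with SAGA in [7] and with Newton's method in [14]. Streaming methods that compete with ERM are given in [9, 10]. These works assume smoothness. Subgradient methods for nonsmooth sample averages are analyzed under local regularity conditions in [5]. Incremental versions of Kelley's method [11] are studied in [19]. The method of [8] uses a number of queries nearly linear in the total dimension of the components, which is $Np$ here. We know of no earlier bound below $\tilde O(Np)$ under our hypotheses.

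Our main method uses three known ideas: constraint sampling [6], Gaussian perturbation of the objective and the resulting Steiner-type center [1, 4, 17], and a log-determinant potential [20]. The lower bound uses the chains of insensitive differences of [21] and a variant of the wall function of [3]. The new steps are the charging argument that converts closeness of the losses into fewer passes, and a coupling of many chains that makes the hard instance satisfy the statistical hypothesis.

## 2 Problem Formulation

Let $W$ be the closed unit ball of $\mathbb R^p$, and let $z_1,\dots,z_N$ be independent copies of a random variable $Z$. Write
$$L(w)=\mathbb E f(w,Z),\qquad L_n(w)=\frac1n\sum_{i=1}^n f(w,z_i).$$
A *query* $(i,w)$ with $w\in W$ returns $f(w,z_i)$ and a subgradient, which together define a *tangent* of $f(\cdot,z_i)$. A method may be randomized and has no other access to the losses. We count queries only.

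**Assumption 1.** Each $f(\cdot,z)$ is convex on $W$, and the returned subgradients have norm at most $G$.

**Assumption 2.** For $1\le n\le N$,
$$\mathbb E\sup_{w\in W}|L(w)-L_n(w)|\le V_n. \tag{1}$$

Unless stated otherwise, $V_n=\gamma/n^\alpha$ with $\alpha\in[1/2,1]$. This is the hypothesis of [15], on a ball and for the sample sizes that are available. By Jensen's inequality, $n$ times the left side of (1) is nondecreasing in $n$. Thus $\alpha=1$ amounts to assuming (1) for the full training set alone. For a fixed $V_N$, a smaller $\alpha$ says more about the subsets.

As in [15], a point $w$ has *statistical accuracy* if $L_N(w)-\min_W L_N\le V_N$. Its excess expected risk is then at most $V_N+2\sup_W|L-L_N|$. The notation $\tilde O$ hides fixed powers of the logarithms of $N$, $p$, the number of passes, and the ratio of $G$ to the target accuracy.

We state the upper bounds first for a fixed sum $F=\frac1N\sum_i f_i$ of functions satisfying Assumption 1. For an arbitrary reference function $f_0$, define
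$$b_i=\sup_W|f_i-f_0|,\qquad S(d)=\text{the sum of the $d$ largest }b_i .$$
The methods do not know $f_0$ or the $b_i$. For ERM we take $f_0=L$.

## 3 Adaptive Sample Cutting-Plane Methods

Our methods work in stages, each of which reduces a certified optimality gap. Fix a target accuracy $\varepsilon$ and put $\kappa=1+G/\varepsilon$.

Let $\hat f_i$ be the maximum of all tangents of $f_i$ seen so far. At the start of a stage, let $w$ be the best point evaluated, and set
$$\underline F=\min_W\frac1N\sum_i\hat f_i,\qquad \Delta=F(w)-\underline F .$$
By the minimax theorem there are convex combinations $l_i$ of the known tangents of $f_i$ whose average $l$ satisfies $\min_W l=\underline F$. These stay fixed during the stage. Define the *residuals*
$$\rho_0=\frac{l-\underline F}{\Delta},\qquad \rho_i=\frac{f_i-l_i}{N\Delta},\qquad \Phi=\rho_0+\sum_{i=1}^N\rho_i=\frac{F-\underline F}{\Delta}. \tag{2}$$

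The residuals are convex and nonnegative. If $\Delta>\varepsilon$, then $\rho_0$ is $\kappa$-Lipschitz, each other $\rho_i$ is $(2\kappa/N)$-Lipschitz, and $\Phi\le2\kappa$. We write $\hat\rho_i$ and $\hat\Phi$ for the functions in (2) with $f_i$ replaced by the current $\hat f_i$. They satisfy $0\le\hat\rho_i\le\rho_i$.

> **Algorithm 1: Stage mechanism**
> 1. Query every $f_i$ at $0$ and set $w=0$.
> 2. Compute $\underline F$ and $\Delta$. If $\Delta\le\varepsilon$, return $w$.
> 3. Run one stage on the residuals (2). If it returns a candidate, evaluate $F$ there and replace $w$ if the candidate is better. Go to Step 2.

Any returned point is $\varepsilon$-optimal. Only the cost is random.

**Proposition 1.** *Let $0<\sigma_0\le1/2$. Suppose that each stage uses at most $T$ queries. Suppose also that, with conditional probability at least $1/2$, it either returns a candidate with $\Phi\le1/2$ or ends with $\min_W\hat\Phi\ge\sigma_0$. Then, with probability at least $0.9$, Algorithm 1 stops within $O((T+N)\sigma_0^{-1}\log 2\kappa)$ queries.*

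*Proof.* See Section 6.1.

## 4 Complexity Analysis

Throughout, $k\ge1$ is an integer and $\Lambda=C_0\log(2Npk\kappa)$, where $C_0$ is a sufficiently large absolute constant.

### 4.1 The Perturbed Cutting-Plane Method

The stage keeps a working set $H$ of samples, a positive definite matrix $Q$, and a convex model
$$M=\rho_0+\sum_{i\in H}\rho_i+(\text{stored cuts}).$$
Adding $i$ to $H$ adds $\rho_i$ to $M$. Evaluating $M$ costs $|H|$ queries. The parameters are
$$D=p\Lambda,\quad \sigma=\Lambda^{-3},\quad \beta=D/\sigma,\quad \tau=k/p,\quad \nu=k\Lambda^5,\quad \lambda=1/(\nu\Lambda^2),$$
$$q=1/(2p),\quad h=q/\nu,\quad R=\lceil\Lambda/h\rceil+1,\quad m=\lceil D^2\Lambda^8\rceil,\quad n_0=\lceil\sqrt N\rceil .$$
Note that $\beta\lambda\tau=\Lambda^{-3}$. Define
$$K=\{y\in W:M(y)\le\sigma\},\qquad U(\xi)=\max_{y\in K}\{\langle\xi,y\rangle-\beta M(y)\}.$$
Let $y(\xi)\in K$ be a maximizer up to error $e^{-3\Lambda}(1+\|\xi\|)$, computed by the center of gravity method.

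For points we use the norm $\|y\|_Q=(y^\top Qy)^{1/2}$. For slopes we use the dual norm $|a|_Q=(a^\top Q^{-1}a)^{1/2}$. If $a$ is an affine function, $|a|_Q$ refers to its gradient. A *batch* contains each index outside $H$ independently with probability $q$.

> **Algorithm 2: Perturbed stage**
>
> Put each index in $H$ independently with probability $\min\{1,p\Lambda/n_0\}$. Start with no cuts and with $Q$ the identity. Repeat the following *trial* until $R$ points are accepted.
> 1. Minimize $M$ over $W$ to accuracy $\sigma/8$ by the center of gravity method. If the best value found exceeds $\sigma/2$, end the stage.
> 2. Draw $\xi_1,\dots,\xi_m$ independently from $\mathcal N(0,Q)$. Put $y_j=y(\xi_j)$ and $x=\frac1m\sum_jy_j$. If some $a$ has $\frac1m\sum_j|\langle a,y_j-x\rangle|<\Lambda^{-2}|a|_Q$, scale it to $|a|_Q=1/\Lambda$, replace $Q$ by $Q+aa^\top$, and end the trial.
> 3. Let $I$ be the union over $j$ of the $2n_0$ indices with the smallest $l_i(y_j)$. If some $i\in I\setminus H$ has $\rho_i(x)>\tau$, add it to $H$ and end the trial.
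> 4. Draw a batch $\mathcal B$. Let $a$ be the tangent of $\sum_{i\in\mathcal B}\rho_i$ at $x$, and store the cut $\lambda a_+$. If $a(x)>\tau$, add the index in $\mathcal B$ with the largest $\rho_i(x)$ to $H$ and end the trial.
> 5. Accept $x$ and add $I$ to $H$. Draw a new batch and a uniform $j\le m$. Add to $H$ every index in this batch with $\rho_i(y_j)>\tau$.
>
> Return $\hat x=\sum_{t=1}^R\omega_tx_t$, where $x_1,\dots,x_R$ are the accepted points, $\omega_1=(1-h)^{R-1}$, and $\omega_t=h(1-h)^{R-t}$ for $t\ge2$.

The stage is aborted if it exceeds a query budget of order $\tilde O(kN+k^2p^7\sqrt N)$.

The analysis considers the tangent of a residual at the final point $\hat x$. If the tangent is flat in the metric $Q$, finding that sample lowers a potential by a large amount, so there are few such samples. If it is steep and the sample escaped Step 5, then the tangent was substantially negative at earlier centers. In the average $\hat x$, these negative values cancel the later positive ones. The two cases can be compared because $Q$ only increases.

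**Theorem 1.** *Let $N\ge p^2$ and*
$$\varepsilon\ge\frac{S(\lceil p/k\rceil)}{kN}.$$
*With probability at least $0.9$, Algorithm 1 with the perturbed stage returns an $\varepsilon$-optimal point of $F$ within $\tilde O(kN+k^2p^7\sqrt N)$ queries.*

*Proof.* See Section 6.2.

The statistical accuracy of subsets controls $S$. This gives the main upper bound.

**Theorem 2.** *Let $N\ge p^2$, and let Assumptions 1 and 2 hold for any sequence $V_n$. Put $n=\lceil N/\lceil p/k\rceil\rceil$. With probability at least $0.8$, the method minimizes $L_N$ to accuracy $160V_n/k$ within $\tilde O(kN+k^2p^7\sqrt N)$ queries. In particular, if $V_n=\gamma/n^\alpha$ and $N\ge p^{15}$, statistical accuracy is reached within*
$$\tilde O\big(Np^{\alpha/(1+\alpha)}\big)$$
*queries.*

*Proof.* See Section 6.3.

### 4.2 The Centroid Method for Bounded Deviations

When a bound $b_i\le B$ is known, a simpler stage works for all $N$ and $p$. Take $k=1$ in the definition of $\Lambda$, and put $r_i=\rho_i+\rho_0/N$, so that $\sum_ir_i=\Phi$.

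> **Algorithm 3: Centroid stage**
>
> Set $\beta=p\Lambda$, $M=0$, and $\tau_i=1/(8N)$ for all $i$. Repeat $T=\lceil4\beta+8N+32\beta B/\varepsilon\rceil$ times:
> 1. Let $x$ be the centroid of the density proportional to $e^{-\beta M}$ on $W$.
> 2. With probability $1/2$ choose $i$ uniformly. Otherwise choose $i$ to minimize $l_i(x)/(N\Delta)+\tau_i$.
> 3. Query the tangent $a$ of $r_i$ at $x$, and put $\delta=\min\{(r_i(x)-\tau_i)_+,1/\beta\}$. If $\delta>0$, add $\delta a_+/r_i(x)$ to $M$ and add $\delta$ to $\tau_i$.
> 4. End the stage if the sum of all $\delta$ so far is at least $1/8$.
>
> Return one of the $T$ centroids, chosen uniformly.

**Theorem 3.** *If all $b_i\le B$, then with probability at least $0.9$ Algorithm 1 with the centroid stage returns an $\varepsilon$-optimal point within $\tilde O(N+p+pB/\varepsilon)$ queries. In particular, if*
$$\sup_W|f(\cdot,Z)-L|\le\gamma\quad\text{almost surely}, \tag{3}$$
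*then statistical accuracy is reached within $\tilde O(N+pN^\alpha)$ queries.*

*Proof.* See Section 6.4.

### 4.3 Lower Bounds

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\alpha\in[1/2,1]$, $\gamma>0$, $N\ge\max\{C,p\log^4N\}$, and $G=N^2V_N$.*

*(i) A method that reaches statistical accuracy with probability $2/3$ on every instance satisfying Assumptions 1 and 2 needs at least $Np^{\alpha/(1+\alpha)}/\log^CN$ queries.*

*(ii) If the method must succeed only on instances that also satisfy (3), it needs at least $(N+\sqrt{pN^{1+\alpha}})/\log^CN$ queries.*

*Both statements also hold for the goal $L(w)-\min_WL\le V_N$. For $\alpha=1/2$, the hard instances satisfy (1) for every $n\ge1$.*

*Proof.* See Section 6.5.

Part (i) matches Theorem 2. Part (ii) and Theorem 3 show that, under (3), polylogarithmically many passes suffice if and only if $p\le N^{1-\alpha}\,\mathrm{polylog}\,N$. For $\alpha=1/2$ the threshold is $N\approx p^2$.

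## 5 Discussions

The results separate the contributions of three pieces of statistical information. For large $N$, and up to logarithmic factors:

**(i)** A uniform error bound for the full training set alone leads to $\sqrt p$ passes.

**(ii)** The bound $\gamma/\sqrt n$ for all subset sizes lowers this to $p^{1/3}$ passes, and no further.

**(iii)** The remaining cost comes from rare samples with large losses. Excluding them by (3) makes the cost nearly linear once $N\ge p^2$.

Some questions remain open. The exponent in $N\ge p^{15}$ has not been optimized, and Theorem 4 holds in a much larger range. Under (3) and above the threshold, our upper bound on the number of passes is the square of the lower bound. Finally, the results concern query complexity. We do not bound the arithmetic between queries, and we report no experiments.

## 6 Appendix

The letters $c,C$ and the notation $O(\cdot)$ denote absolute constants that do not depend on $C_0$.

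### 6.1 Proof of Proposition 1

The initial gap is at most $G$, and the gap never increases. Either successful outcome multiplies it by at most $1-\sigma_0$. Hence $1+\sigma_0^{-1}\log\kappa$ successes suffice, and the expected number of stages is at most twice this number. Each stage, with the evaluation of its candidate, costs at most $T+N$. Markov's inequality completes the proof. ∎

### 6.2 Proof of Theorem 1

We verify the hypothesis of Proposition 1 with $\sigma_0=\sigma/8$. Put $\eta=e^{-\Lambda}$ and $d=\lceil p/k\rceil$. For large $C_0$, the number $e^{\Lambda/4}$ exceeds each polynomial in $N,p,k,\kappa,\Lambda$ that occurs below.

The potential is
$$\Psi(M,Q)=\mathbb E_{\xi\sim\mathcal N(0,Q)}U(\xi)-\tfrac12\log\det Q,$$
with $\Psi=-\infty$ if $K$ is empty. Initially $\Psi\le\sqrt p\le D$, and increasing $M$ cannot increase $\Psi$. Call $(M,Q)$ *regular* if $M$ is convex, nonnegative and $5\kappa$-Lipschitz, $\min_WM\le\sigma/2$, and $\Psi\le D$.

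**Lemma 1.** *For a regular pair, $K$ contains a Euclidean ball of radius $r_0=\sigma/(20\kappa)$. Moreover $\Psi\ge-2D$, the $\|\cdot\|_Q$-diameter of $K$ is at most $15D$, and $\lambda_{\max}(Q)\le e^\Lambda$.*

*Proof.* If $y_0$ minimizes $M$, then $(1-r_0)y_0+r_0W\subset K$. So the diameter $\varrho$ satisfies $\varrho\ge2r_0\lambda_{\max}(Q)^{1/2}$. Restricting the maximum in $U$ to the endpoints of a diameter gives $\mathbb EU\ge\varrho/\sqrt{2\pi}-D$. Also
$$\tfrac12\log\det Q\le p\log\frac{\varrho}{6p}+p\log\frac{3p}{r_0}\le\frac\varrho6+D.$$
Hence $D\ge\Psi\ge\varrho/5-2D$, and the remaining claims follow. ∎

For a regular pair, the center of gravity method [16] therefore computes $y(\xi)$ with $O(p\Lambda)$ evaluations of $M$. Its expected error is at most $\eta$ under every Gaussian law used below.

Let $\mu=\mathbb Ey(\xi)$. Call the sample in Step 2 *accurate* if $\|x-\mu\|_Q\le\Lambda^{-3}$ and, for all $a$,
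$$\Big|\frac1m\sum_j|\langle a,y_j-x\rangle|-\mathbb E|\langle a,y(\xi)-\mu\rangle|\Big|\le\Lambda^{-3}|a|_Q .$$

**Lemma 2.** *For a regular pair, the sample is accurate with probability at least $1-\eta$.*

*Proof.* We have $\|y_j-\mu\|_Q\le15D$. Consider $\|x-\mu\|_Q$, and the supremum over $|a|_Q\le1$ of the displayed deviation with $x$ replaced by $\mu$. Both have expectation $O(D/\sqrt m)=O(\Lambda^{-4})$, the second by symmetrization and contraction [12]. Changing one $y_j$ changes each by $O(D/m)$. By the bounded differences inequality, both are at most $\Lambda^{-3}/2$ except with probability $2e^{-c\Lambda^2}$. Restoring $x$ costs at most $\|x-\mu\|_Q$. ∎

**Lemma 3.** *Let $(M,Q)$ be regular and let the sample be accurate.*

*(a) If Step 2 changes $Q$, then $\Psi$ decreases by at least $\Lambda^{-2}/4$.*

*(b) Suppose Step 2 does not change $Q$. Let $M'\ge M$, and let $a$ be affine with $a\le\beta(M'-M)$ on $W$ and $a(x)\ge0$. Then*
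$$\Psi(M,Q)-\Psi(M',Q)+\eta\ \ge\ c\,\frac{a(x)+\Lambda^{-2}|a|_Q}{1+\Lambda|a|_Q}\ \ge\ c\min\{a(x),\Lambda^{-3}\}. \tag{4}$$

*Proof.* Let $\xi',\xi''$ be Gaussians with covariance $Q$ whose means differ by $t\le\Lambda^{-1/2}$ in $|\cdot|_Q$. The likelihood ratio of the first law to the second, evaluated at $\xi'$, is $e^{t\zeta+t^2/2}$ with $\zeta$ standard normal. It is at most $e^2$ unless $\zeta>\sqrt\Lambda$. Thus every bounded $\varphi\ge0$ satisfies
$$\mathbb E\varphi(\xi')\le e^2\,\mathbb E\varphi(\xi'')+e^{-\Lambda/2}\sup\varphi . \tag{5}$$

(a) The new perturbation is $\xi+\zeta a$, with $\zeta$ an independent standard normal. Using $y(\xi+\zeta a)$ as a competitor in $U(\xi)$ gives
$$\mathbb EU(\xi+\zeta a)-\mathbb EU(\xi)\le\mathbb E\big[\zeta\langle a,y(\xi+\zeta a)-\mu\rangle\big]+\eta .$$
By the test in Step 2 and accuracy, $\mathbb E|\langle a,y(\xi)-\mu\rangle|\le2\Lambda^{-3}$. Apply (5) when $|\zeta|\le\sqrt\Lambda$, and the diameter bound otherwise. The right side is then $O(\Lambda^{-3})$. Meanwhile $\frac12\log\det Q$ increases by $\frac12\log(1+\Lambda^{-2})$.

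(b) First suppose $|a|_Q\le1/\Lambda$. Let $U'$ correspond to $M'$. We have $U'\le U$ and
$$U'(\xi)\le\max_{y\in K}\{\langle\xi,y\rangle-\beta M(y)-a(y)\}.$$
Up to the optimization error, this maximum is attained at $y(\xi-\nabla a)$, so it is at most $U(\xi)-a(y(\xi-\nabla a))$ plus that error. The left side of (4) is therefore at least $\mathbb E\,a_+(y(\xi-\nabla a))$. By (5), this is at least
$$e^{-2}\Big(\mathbb E\,a_+(y(\xi))-e^{-\Lambda/2}\big(a(x)+15D|a|_Q\big)\Big).$$
Any integrable $X$ satisfies
$$2\,\mathbb EX_+=\mathbb EX+\mathbb E|X|\ge\mathbb EX+\tfrac12\mathbb E|X-\mathbb EX|. \tag{6}$$
With accuracy and the test in Step 2, this gives $\mathbb E\,a_+(y(\xi))\ge c\,(a(x)+\Lambda^{-2}|a|_Q)$, which absorbs the exponentially small term.

For general $a$, apply this case to $a/(1+\Lambda|a|_Q)$. This is allowed because $M'\ge M$. The last inequality in (4) holds because the fraction is a weighted average of $a(x)$ and $\Lambda^{-3}$. ∎

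**Lemma 4.** *Suppose $p\Lambda<n_0$. With probability at least $1-\eta$ over the initial set $H$, the following hold throughout the stage.*

*(a) Each $y\in K$ has at most $n_0$ indices with $\rho_i(y)>\tau$.*

*(b) In Step 3, each $i\notin I$ satisfies $\rho_i\le\tau+\bar b_i$ at $y_1,\dots,y_m$ and at $x$, where*
$$\bar b_i=\frac{b_i+S(d)/d}{N\Delta}.$$

*The sum of the $d$ largest $\bar b_i$ is at most $2k$.*

*Proof.* Take a $\tau/(8\kappa)$-net of $W$ with at most $(1+16\kappa/\tau)^p$ points. Consider the net points at which more than $n_0$ residuals exceed $3\tau/4$. For each of them, the initial $H$ contains at least $p\Lambda/2$ of those indices, except with probability $e^{-p\Lambda/8}$. Take a union bound. On the resulting event, a point $y$ with more than $n_0$ residuals above $\tau$ has $M(y)\ge(p\Lambda/2)(\tau/2)>\sigma$. This proves (a).

By (a), at least $n_0$ of the $2n_0$ indices selected at $y_j$ have residual at most $\tau$ there. Since $n_0\ge d$, one of them, say $i'$, has $b_{i'}\le S(d)/d$. For $i\notin I$,
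$$f_i(y_j)-l_i(y_j)\le f_i(y_j)-l_{i'}(y_j)\le b_i+b_{i'}+N\Delta\tau .$$
Convexity extends the bound to $x$. The last claim follows from $S(d)\le kN\varepsilon\le kN\Delta$. ∎

**Length and cost of a stage.** For the analysis, halt the stage if the event of Lemma 4 fails, if a sample is inaccurate, or if some index has appeared in more than $1/\lambda$ batches of Step 4. Before such a halt, $M$ is $5\kappa$-Lipschitz and every trial that passes Step 1 has a regular pair.

By Lemma 3, each trial that ends in Step 2, 3 or 4 lowers $\Psi$ by at least $c\Lambda^{-3}$. By Lemma 1 there are $O(D\Lambda^3)$ such trials, so there are at most $2R$ trials in total. An index appears in at most $2Rq\le3\nu\Lambda$ batches of Step 4 in expectation, while $1/\lambda=\nu\Lambda^2$. Lemmas 2 and 4 and a Chernoff bound show that a halt has probability at most $0.01$.

Each trial adds $O(n_0m)$ indices to $H$. So $|H|=\tilde O(kp^3\sqrt N)$ with high probability. Each of the $\tilde O(pk)$ trials evaluates $M$ at most $\tilde O(p^3)$ times. The batches cost at most $4RqN=\tilde O(kN)$ in expectation. Hence the budget can be chosen so that it is exceeded with probability at most $0.01$.

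**Stages that end in Step 1.** Let $\hat M$ be the maximum of the tangents of $M$ used in that step. The center of gravity method would have received the same answers on $\hat M$, so $\min_W\hat M\ge3\sigma/8$. Each sample has total weight at most one in the stored cuts, so $\hat M\le2\hat\Phi$. Hence $\min_W\hat\Phi\ge\sigma/8$.

It remains to bound $\Phi(\hat x)$ when $R$ points are accepted. If $p\Lambda\ge n_0$, then $H$ contains every index and $\Phi(x_t)\le M(x_t)\le\sigma$. So assume $p\Lambda<n_0$.

In a trial that reaches Step 4, call $i\notin H$ a *violator* if $\rho_i(x)>\tau$. A violator is not in $I$. For a violator define
$$\Gamma=\min\{D,\ \eta+\Psi(M,Q)-\Psi(M+\rho_i,Q)\}.$$
At the $t$-th accepted trial we use the following notation, based on the state before Step 4:

- $Q_t$ is the matrix, and $\Gamma_{it}$ is the quantity above, or $0$ if $i$ is not a violator.
- $E_t$ is the sum of $\rho_i(x_t)$ over the non-violators outside $H$.
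- $v_{it}$ is the fraction of $j\le m$ with $\rho_i(y_j)>\tau$.

Let $\mathcal U_i$ be the set of $t$ such that $i$ is still outside $H$ after the $t$-th accepted trial. Put $\Gamma_i=h\sum_t\Gamma_{it}$.

**Lemma 5.** *With probability at least $0.7$, the following all hold.*

*(a) $h\sum_tE_t=O(1/\Lambda)$ and $\sum_i\Gamma_i=O(D/\nu)$.*

*(b) Each $i$ is a violator in at most $\Lambda/q$ accepted trials, and $\sum_{t\in\mathcal U_i}v_{it}\le\Lambda/q$.*

*Proof.* Define the *drop* of a trial as the minimum of $D$ and $\eta$ plus the decrease in $\Psi$. By Lemma 1, the drops sum to at most $5D$.

Condition on the history before Step 4. Let $s=\sum_{i\in\mathcal B}\rho_i(x)$, and let $s_{-i}$ be this sum without index $i$. The acceptance probability $P$ is at most $\Pr(s_{-i}\le\tau)$ for every $i$, and $s_{-i}$ is independent of the event $i\in\mathcal B$. Summing over non-violators outside $H$,
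$$qP\sum_i\rho_i(x)\le\mathbb E\sum_i\rho_i(x)\mathbf 1\{i\in\mathcal B,\ s_{-i}\le\tau\}\le\mathbb E[s\mathbf 1\{s\le2\tau\}]\le\frac{C}{\beta\lambda}\mathbb E[\text{drop}].$$
The last step applies (4) to the stored cut and uses $\beta\lambda\tau=\Lambda^{-3}$. Summing over trials gives
$$\mathbb E\,h\sum_tE_t\le\frac{ChD}{q\beta\lambda}=\frac C\Lambda .$$

For violators, the events $\{i\in\mathcal B,\ s_{-i}\le\tau\}$ are disjoint. Each has probability at least $qP$. On the event for $i$, that index is added to $H$, so the drop is at least its value of $\Gamma$. Hence $\mathbb E\sum_{i,t}\Gamma_{it}\le5D/q$. Markov's inequality gives (a) with probability $0.8$.

For (b), a trial in which $i$ is a violator is accepted only if $s_{-i}\le\tau$. Given that event, $i$ enters $H$ with probability $q$. In Step 5, an index still outside $H$ enters it with probability $qv_{it}$. So each of the two bounds fails for a given $i$ with probability at most $e^{-\Lambda}$. Take a union bound. ∎

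**The value of the average.** Assume the event of Lemma 5. Let $a_i$ be a tangent of $\rho_i$ at $\hat x$. Then $a_i\le\rho_i$ and $\rho_i(\hat x)=\sum_t\omega_ta_i(x_t)$. Let $\mathcal V_i$ be the set of $t\ge2$ at which $i$ is a violator, and define
$$P_i=\sum_{t\notin\mathcal V_i}\omega_t\rho_i(x_t),\qquad X_i=\sum_{t\in\mathcal V_i}\omega_ta_i(x_t)_+,\qquad Y_i=\sum_{t\in\mathcal U_i}\omega_t|a_i|_{Q_t}.$$
We have $\omega_1\le\eta$ and $\omega_t\le h$ for all $t$. Each $x_t$ lies in the set $K$ of its trial. Therefore
$$\rho_0(\hat x)+\sum_iP_i\le2\kappa\eta+\sigma+h\sum_tE_t=O(1/\Lambda). \tag{7}$$

We use two bounds on $\rho_i(\hat x)$. The first is immediate:
$$\rho_i(\hat x)\le P_i+X_i. \tag{8}$$
For the second, take $t\in\mathcal U_i$, so that $i\notin I$ in that trial. Apply (6) to $a_i(y_j)$ with $j$ uniform. Lemma 4 and the test in Step 2 give
$$a_i(x_t)\le2\tau+2\bar b_iv_{it}-\tfrac12\Lambda^{-2}|a_i|_{Q_t}.$$
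The terms with $t\notin\mathcal U_i$ contribute at most $P_i+X_i$. By Lemma 5(b),
$$\rho_i(\hat x)\le P_i+X_i+2\tau+\frac{2\Lambda\bar b_i}{\nu}-\frac{Y_i}{2\Lambda^2}. \tag{9}$$

We also use two bounds on $X_i$. Lemmas 4 and 5(b) give
$$X_i\le(\tau+\bar b_i)\Lambda/\nu. \tag{10}$$
Next, for $t\in\mathcal V_i$,
$$a_i(x_t)_+\le C\,\Gamma_{it}\big(k/D+\Lambda|a_i|_{Q_t}\big).$$
If $\Gamma_{it}<D$, this follows from (4) with $a=\beta a_i$ and $M'=M+\rho_i$, since $1/\beta\le k/D$. If $\Gamma_{it}=D$, it follows from $a_i(x_t)\le\tau+\bar b_i\le3k$.

For $t\in\mathcal V_i$, every $u<t$ belongs to $\mathcal U_i$. Since $Q$ only increases, $|a_i|_{Q_u}\ge|a_i|_{Q_t}$. Moreover $\sum_{u<t}\omega_u=(1-h)\omega_t/h$. Thus $\omega_t|a_i|_{Q_t}\le2hY_i$, and for an absolute constant $C_2$,
$$X_i\le C_2\Gamma_i\,(k/D+\Lambda Y_i). \tag{11}$$

Put $\theta_i=\min\{1,2C_2\Lambda^3\Gamma_i\}$. If $\theta_i<1$, average (8) and (9) with weights $1-\theta_i$ and $\theta_i$, and use (11). The terms in $Y_i$ cancel. If $\theta_i=1$, use (8) and (10). In both cases
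$$\rho_i(\hat x)\le P_i+\frac{C_2k\Gamma_i}{D}+\theta_i\Big(2\tau+\frac{2\Lambda\bar b_i}{\nu}\Big).$$
By Lemma 5(a), $\sum_i\theta_i=O(\Lambda^3D/\nu)=O(p/(k\Lambda))$, which is at most $d$. Since $\theta_i\le1$, Lemma 4 gives $\sum_i\theta_i\bar b_i\le2k$. Summing over $i$ and using (7) and $\tau=k/p$,
$$\Phi(\hat x)\le O(1/\Lambda)+O(k/\nu)+O(1/\Lambda)+4k\Lambda/\nu\le\tfrac12 .$$
The stage therefore succeeds with probability at least $0.68$, and Proposition 1 applies. ∎

### 6.3 Proof of Theorem 2

Take $f_0=L$ and $d=\lceil p/k\rceil$, so that $n=\lceil N/d\rceil$. Fix the data. A uniformly random set of $n$ indices meets the $d$ indices with the largest $b_i$ with probability at least $1-1/e$. Given that it does, a uniform element of the intersection is uniform among those $d$ indices. Taking expectations over the data,
$$\mathbb ES(d)\le2d\,\mathbb E\max_{i\le n}b_i .$$

The functions $X_i=f(\cdot,z_i)-L$ are independent and centered. Let $\epsilon_i$ be independent random signs. Lévy's inequality and symmetrization [12, Proposition 2.3 and Lemma 6.3] give, in the supremum norm,
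$$\mathbb E\max_{i\le n}\|X_i\|\le2\,\mathbb E\Big\|\sum_{i\le n}\epsilon_iX_i\Big\|\le4\,\mathbb E\Big\|\sum_{i\le n}X_i\Big\|\le4nV_n .$$
Since $dn\le2N$, we obtain $\mathbb ES(d)\le16NV_n$. With probability $0.9$ we have $S(d)/(kN)\le160V_n/k$, and Theorem 1 applies.

For $V_n=\gamma/n^\alpha$, choose $k=\lceil320p^{\alpha/(1+\alpha)}\rceil$. Then $d\le2p^{1/(1+\alpha)}$ and $V_n\le d^\alpha V_N$, so $160V_n/k\le V_N$. Since $k=O(\sqrt p)$, the condition $N\ge p^{15}$ gives $k^2p^7\sqrt N=O(kN)$. ∎

### 6.4 Proof of Theorem 3

First suppose the stage ends in Step 4. Under a log-concave density, every halfspace containing the centroid has mass at least $1/e$ [13, Lemma 5.12]. An update raises $M$ by at least $\delta$ on such a halfspace, and $\beta\delta\le1$. So it multiplies $\int_We^{-\beta M}$ by at most
$$1-(1-e^{-\beta\delta})/e\le e^{-\beta\delta/6}.$$
At the end, this integral is at most $e^{-\beta/48}\operatorname{vol}W$.

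The weight of a cut satisfies $\delta/r_i(x)\le\delta/(\tau_i+\delta)\le\log((\tau_i+\delta)/\tau_i)$. Since $\tau_i$ stays below $1$, the cuts from one sample have total weight at most $\log8N$. Hence $M\le\hat\Phi\log8N$, and $M$ is $(3\kappa\log8N)$-Lipschitz.

Shrink $W$ toward a minimizer of $M$ by the factor $\theta=1/(1200\kappa\log8N)$. On the resulting set, $M\le\min M+1/200$. Therefore
$$\theta^pe^{-\beta(\min M+1/200)}\le e^{-\beta/48}.$$
For large $C_0$ this gives $\min M\ge1/100$, so $\min\hat\Phi\ge1/(100\log8N)$.

Next consider a step with $\Phi(x)>1/2$, and put $e_i=r_i(x)-\tau_i$. Since $\sum_i\tau_i\le1/4$, we have $\sum_ie_i\ge1/4$. Put $B'=B/(N\Delta)$ and $E=\max\{4B',1/\beta\}$. The greedy index in Step 2 has $e_i\ge\max_je_j-2B'$. There are two cases.

- If $\max_je_j\ge E$, the greedy choice gives $\delta\ge1/(2\beta)$. So $\mathbb E\delta\ge1/(4\beta)$.
- Otherwise each index gives $\delta\ge(e_i)_+/(\beta E)$. The uniform choice then yields $\mathbb E\delta\ge1/(8N\beta E)$.

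In both cases $\mathbb E\delta\ge1/T$. The sum of all $\delta$ is at most $1/4$, so the expected number of steps with $\Phi(x)>1/2$ is at most $T/4$. The probability of returning such a point is thus at most $1/4$. Proposition 1 proves the first claim. The second follows with $B=\gamma$ and $\varepsilon=V_N$. ∎

### 6.5 Proof of Theorem 4

**A linear lower bound.** Let $f(w,Z)=Zw_1$, where $Z=\pm V_N\sqrt N/2$ and the positive value has probability either $1/2+8/\sqrt N$ or $1/2-8/\sqrt N$. Both distributions satisfy (1) and (3), and $\mathbb EZ=\pm8V_N$.

The relative entropy per sample is $O(1/N)$. For small $c$, a method with $cN$ queries therefore returns $w$ with $w_1\mathbb EZ\ge0$ with probability at least $0.45$ under one of the two laws. Such a point has excess expected risk at least $8V_N$. By Chebyshev's inequality, its excess empirical risk is at least $2V_N$, outside an event of probability $1/144$. So $\Omega(N)$ queries are necessary.

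**The main construction.** Let $\ell=\lceil C_1\log N\rceil$ for a large absolute constant $C_1$. Suppose the integers $s\ge1$ and $k\ge3\ell$ satisfy
$$4\ell sk^2\le p,\qquad (sk)^{1-\alpha}\le s. \tag{12}$$
We prove that $\Omega(kN/\ell^6)$ queries are necessary. Put
$$J=sk,\quad \pi_0=\ell^5/N,\quad \theta=\sqrt{\ell/p},\quad \delta=1/(2k),\quad A=16V_N/(s\pi_0).$$
The hypothesis on $N$ gives $J\pi_0\le1/2$. We work on the ball of radius $\sqrt J$ and rescale at the end.

Choose a uniformly random orthonormal family $u_{c,t}$, indexed by *chains* $1\le c\le s$ and *levels* $1\le t\le k$. Put $a_{c,t}(w)=\langle u_{c,t},w\rangle$, and $a_{c,t}=1$ for $t\le0$. Define the convex functions
$$\chi(w)=\max\{\langle v,w\rangle:\ \|v\|\le1,\ |\langle v,u_{c,t}\rangle|\le\theta\text{ for all }c,t\},$$
$$g=\max\Big\{2\theta\chi,\ \ \max_{c,\ 1\le t\le k}(-2a_{c,t}),\ \ \max_{c,c',\ 1\le t'\le k,\ t\le t'-\ell}(a_{c',t'}-a_{c,t})\Big\},$$
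$$\psi=2k(g-\delta)_+,\qquad \varphi_{c,t}=a_{c,t-1}-a_{c,t}-\delta .$$
The variable $Z$ equals each pair $(c,t)$ with probability $\pi_0$, and equals $0$ otherwise. The losses are
$$f(w,(c,t))=A\max\{\psi(w),\varphi_{c,t}(w)\},\qquad f(w,0)=A\psi(w).$$
To return a subgradient, the oracle uses the first maximal term in the order written, with a fixed order within each group. For $\chi$ it uses the maximizer of least norm, and for $\psi$ it uses $0$ when $g\le\delta$.

At $w^*=\sum u_{c,t}$ we have $g\le2J\theta^2\le\delta$ by (12). So every loss vanishes there, and $\min L=\min L_N=0$. After rescaling to the unit ball, the subgradients have norm at most $4kA\sqrt J\le N^2V_N$.

**Lemma 6.** *The instance satisfies Assumption 2. For $\alpha=1/2$ it satisfies (1) for every $n$. If $s\ge N^{1-\alpha}$, it also satisfies (3).*

*Proof.* Fix $w$. Put $\bar a_t=\max_ca_{c,t}$ for $t\le k$, and $\bar a_t=0$ for $t>k$. For $1\le t\le k$, the definition of $g$ shows that both $a_{c,t}$ and $a_{c,t-1}$ are at least $\bar a_{t+\ell}-g$. It also gives $-g/2\le a_{c,t}\le1+g$. Hence
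$$\max_c(\varphi_{c,t})_+\le\bar a_{t-1}-\bar a_{t+\ell}+g .$$
The sum over $t$ telescopes to at most
$$(\ell+1)(1+g)+g/2+kg\le\ell+1+2kg\le\ell+2+\psi .$$
With $r_{c,t}=(\varphi_{c,t}-\psi)_+$, we conclude that
$$\sum_t\max_cr_{c,t}(w)\le\ell+2\quad\text{for all }w. \tag{13}$$

Let $n_{c,t}$ count the samples equal to $(c,t)$ among the first $n$, and put $u=n\pi_0$. Then $L_n-L=\frac An\sum_{c,t}(n_{c,t}-u)r_{c,t}$. By (13),
$$\sup|L_n-L|\le\frac{A(\ell+2)}n\,Y,\qquad Y=\max_t\sum_c|n_{c,t}-u| .$$
If $u\ge1$, Bernstein's inequality gives $\mathbb EY\le Cs\ell\sqrt u$.

If $u<1$, the largest count on one level has expectation at most $Ju$. By a Chernoff bound, its expectation is also at most $C(su+\ell)$. Using (12),
$$\mathbb EY\le Csu+C\min\{Ju,\ell\}\le Csu+C\ell(Ju)^{1-\alpha}\le C\ell su^{1-\alpha}.$$

In both cases, since $u=\ell^5n/N$,
$$\mathbb E\sup|L_n-L|\le C\ell^2V_N\max\{u^{-1/2},u^{-\alpha}\}\le C\ell^{-1/2}V_N(N/n)^\alpha\le V_n .$$
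The middle inequality holds for $n\le N$, and for all $n$ if $\alpha=1/2$.

Finally, (13) gives $|f(\cdot,Z)-L|\le A(\ell+2)=16(\ell+2)\gamma N^{1-\alpha}/(s\ell^5)$. This proves the last claim. ∎

**A simulated oracle.** Fix the random bits of a method that makes at most $N^2$ queries. We run it against a simulated oracle that keeps a set of *known* pairs, initially empty. Let $T$ be the highest known level, initially $0$. A pair $(c,t)$ is *open* if $t=1$ or $(c,t-1)$ is known.

Consider a query $(i,w)$. If $z_i$ is an open pair, the oracle discloses $z_i$ and makes it known. It then makes every pair of level at most $T-\ell$ known, and it discloses all known directions. The known pairs thus form an initial segment of each chain.

Let $\chi',g',\psi'$ be obtained by omitting all constraints and terms that involve unknown directions. The oracle answers according to $A\max\{\psi',\varphi_{z_i}\}$ if $z_i$ is open, and according to $A\psi'$ otherwise.

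**Lemma 7.** *With probability at least $0.99$, the simulated answers all equal the true answers, and at the output point $|a_{c,t}|\le g/2$ for every unknown pair.*

*Proof.* Given the simulated history, the unknown directions are a uniform orthonormal family in the orthogonal complement of the known ones. This complement has dimension at least $p/2$. Let $\Pi$ be the projection onto it.

A query or output point $w$, and the least-norm maximizer $v$ for $\chi'(w)$, are determined by the history. By concentration on the sphere, an unknown direction $u$ satisfies
$$|\langle u,v\rangle|\le\theta,\qquad|\langle u,w\rangle|\le\theta\|\Pi w\|,$$
except with probability $4e^{-\ell/4}$. Take a union bound over directions and queries.

On this event $v$ is feasible for $\chi$. So $\chi(w)=\chi'(w)\ge\|\Pi w\|$, and $v$ is also the least-norm maximizer for $\chi$. In particular, every unknown pair has $|a_{c,t}|\le\theta\chi\le g/2$.

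An unknown term $-2a_{c,t}$ in $g$ is at most $2\theta\chi$. In a term $a_{c',t'}-a_{c,t}$, if $(c',t')$ is known, then $t\le T-\ell$ and no unknown direction occurs. If $(c',t')$ is unknown, the term is at most
$$\theta\chi-a_{c,t}\le\max\{2\theta\chi,-2a_{c,t}\}.$$
So the first maximal term of $g$ never involves an unknown direction. Hence $\psi$ and $\psi'$ give the same answer.

If $(c,t)$ is not open, both of its directions are unknown, and $\varphi_{c,t}\le g-\delta\le\psi$. The true oracle then also answers according to $A\psi$. ∎

**Lemma 8.** *Put $n_1=\lfloor1/(8\pi_0)\rfloor$. With probability at least $0.99$, we have $T<k$ after $\lfloor k/\ell\rfloor n_1$ simulated queries.*

*Proof.* Condition on the directions and the history. An undisclosed $z_i$ has the law of $Z$ conditioned to avoid some set of pairs. So a query discovers any given unknown pair with probability at most $\pi_0/(1-J\pi_0)\le2\pi_0$.

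The value of $T$ grows by at most one per query. Start from the time at which it first equals $j\ell$. Until it reaches $(j+1)\ell$, no pair above level $j\ell$ is made known for free. To reach that level, the method must therefore discover $(c,j\ell+1),\dots,(c,j\ell+\ell)$, in this order, for some chain $c$. The probability of doing so within $n_1$ queries is at most
$$s\,n_1^\ell(2\pi_0)^\ell\le s4^{-\ell}.$$
Take a union bound over $j$. ∎

**Conclusion.** Suppose the method makes at most $\lfloor k/\ell\rfloor n_1$ queries, and the events of Lemmas 7 and 8 hold. At the output $w$, each chain has
$$\sum_t\varphi_{c,t}=\tfrac12-a_{c,k}\ge\tfrac12-\tfrac g2 .$$
If $g\le1/2$, this is at least $1/4$. Otherwise $\psi\ge k-1\ge1$. In both cases $\sum_tf(w,(c,t))\ge A/4$, so
$$L(w)\ge As\pi_0/4=4V_N .$$
Except with probability $Je^{-\ell^5/8}$, each pair appears at least $N\pi_0/2$ times in the data. Then $L_N(w)\ge2V_N$ as well.

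The method thus fails with probability at least $0.9$, averaged over the directions and its random bits. Some fixed choice of directions is at least as bad. This proves the bound $\Omega(kN/\ell^6)$.

For (i), take $k=\lfloor(p/(8\ell))^{\alpha/(1+\alpha)}\rfloor$ and $s=\lceil k^{(1-\alpha)/\alpha}\rceil$. For (ii), take $s=\lceil N^{1-\alpha}\rceil$ and $k=\lfloor\sqrt{p/(4\ell s)}\rfloor$. Both choices satisfy (12), the second because $sk\le N$. If the chosen $k$ is smaller than $3\ell$, the claim follows from the linear lower bound. ∎
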